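# Conditions for Separating Sparse Non-Negative Sources from Orthogonal Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider noiseless nonlinear independent component analysis with smooth mixing and unmixing maps whose coordinate directions are everywhere orthogonal. Each source has a positive, locally Lipschitz pdf on a closed interval, and may also have atoms at its ends. For unbounded sources, the condition number of the mixing Jacobian may grow at most linearly. We show that every *sparse* non-negative source, meaning one that equals zero with positive probability, is then recovered up to a monotone function whenever the outputs are independent. So is every source whose pdf fails to be smooth at even one point. No genericity or analyticity is needed. For bounded sources the condition is exact: all such mixtures are identifiable if and only if at most one source has a smooth pdf and no atom. For a bounded sparse source, under uniform smoothness bounds, we also show that recovery is stable under small departures from orthogonality and independence.

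**Index Terms**

Independent component analysis, Non-negative sources, Sparse coding, Nonlinear ICA, Independent mechanism analysis.

## I. INTRODUCTION

Plumbley [1] showed that orthogonality and a boundary at zero together identify non-negative sources in a linear mixture, and he expected sparse sources to be especially favourable. In this paper we ask whether the same two ingredients can identify a *nonlinear* mixture, a task which is impossible for unrestricted mixing maps [2].

The nonlinear counterpart of an orthonormal mixing matrix is a map whose Jacobian has orthogonal columns at every point. This is the model of *independent mechanism analysis* [3]. Its global identifiability was left open in [3], [4], [5]. Buchholz, Besserve and Schölkopf [4] proved it for the subclass of conformal maps. For general orthogonal maps they excluded deformations that are analytic in their parameter and fix a neighbourhood of the boundary.

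We prove a global result for any number of sources, under the regularity conditions of Section II. Well-groundedness alone turns out to be insufficient, but any positive probability of being exactly zero suffices, as does a single non-smooth point in the pdf. The classical rule of "at most one Gaussian source" [6] is replaced by *at most one smooth source*. The reason is that each source satisfies a nonlinear wave equation determined by the observed distribution, and its "off" state supplies the initial data.

## II. PROBLEM STATEMENT

Let $n\ge2$. A *box* is a product of intervals of positive length. *Smooth* means infinitely differentiable, up to and including any boundary points.

Suppose that $\mathbf s=[s_1,\dots,s_n]^T$ takes values in a closed, possibly unbounded box $B=I_1\times\dots\times I_n$. We call $s_i$ *admissible* if its distribution consists of a density $p_i$, positive and locally Lipschitz on $I_i$, together with possible atoms at the end points of $I_i$. If $I_i$ starts at zero, such a source is non-negative and well-grounded in the sense of [1]. We call it *sparse* if in addition $\Pr(s_i=0)>0$.

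An admissible source is *anchored* at $t_0\in I_i$ if it has an atom there, or if $p_i$ is not smooth on any neighbourhood of $t_0$ in $I_i$. A source that is anchored nowhere is called *smooth*. Rectified Gaussian, Bernoulli-exponential and Laplace sources are anchored at zero. Uniform and exponential sources are smooth.

We observe $\mathbf z=f(\mathbf s)$, where $f:B\to\mathbb R^m$ is a smooth embedding and $m\ge n$. We assume that for some constant $M$
$$\sigma_{\max}(Df(\mathbf s))\le M(1+|\mathbf s|)\,\sigma_{\min}(Df(\mathbf s)),\tag{1}$$
which is automatic when $B$ is bounded. We call $f$ *orthogonal* if $\partial_if\perp\partial_jf$ for all $i\ne j$.

An *unmixing map* is a smooth diffeomorphism $g$ from $f(B)$ onto a box $\tilde B$, with outputs $\mathbf y=g(\mathbf z)$. We call it orthogonal if $g^{-1}$ is orthogonal. Equivalently, the gradients of the outputs along $f(B)$ are mutually orthogonal. We say that $g$ *separates* the sources if the outputs are, in some order, strictly monotone functions of the individual sources. We write $h=g\circ f$. We impose neither (1) on $g^{-1}$ nor any shape on the output distributions.

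It will be useful to treat one source at a time. Write $\mathbf s=(t,\eta)\in I\times N$ and $\mathbf y=(v,\zeta)\in\tilde I\times\tilde N$, where $t$ and $v$ are scalars. We say that the source $t$ *splits off* if:

- $t$ is admissible and independent of $\eta$;
- $\partial_tf\perp\partial_{\eta_j}f$ for every $j$;
- in the interior $N^\circ$, the vector $\eta$ has a density that extends to a positive, locally Lipschitz function on $N$.

The components of $\eta$ may be dependent, and need not be mixed orthogonally. The output $v$ *splits off* if it is independent of $\zeta$ and $\partial_vg^{-1}\perp\partial_{\zeta_j}g^{-1}$ for every $j$.

Suppose that both split off. The map $h$ takes interior to interior, so the interior density of $\mathbf y$ also extends to a positive, locally Lipschitz function. By independence it factorizes, giving
$$p(t)\,q(\eta)=\tilde p(v)\,\tilde q(\zeta)\,|\det Dh|\quad\text{on }B,\tag{2}$$
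where all four factors are positive and locally Lipschitz. We normalize so that $\int q=\int\tilde q=1$, absorbing the constants into $p$ and $\tilde p$.

## III. MAIN THEOREM

We begin with a standard fact about averaging. Let $G$ be continuous and let $\Phi(t,\eta)$ be smooth, with $D_\eta\Phi$ surjective at $(t_0,\eta_0)$ for some $\eta_0\in N^\circ$. If $\psi$ is smooth and supported close enough to $\eta_0$, then
$$t\mapsto\int G(\Phi(t,\eta))\,\psi(\eta)\,d\eta\quad\text{is smooth near }t_0.\tag{3}$$
To see this, complete $\Phi(t,\cdot)$ to a local coordinate system and integrate in those coordinates. Then $t$ appears only in a smooth, compactly supported factor.

*Lemma 1:* Suppose that $v=v_0$ throughout $\{t=t_0\}$. Then, after replacing $v$ by $-v$ if necessary, $v_t>0$ on this set, and $v-v_0$ has the same sign as $t-t_0$ throughout $B$. Also $\zeta(t_0,\cdot)$ is a diffeomorphism from $N$ onto $\tilde N$.

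*Proof:* On $\{t=t_0\}$ we have $\nabla_\eta v=0$, so $\det Dh=v_t\det D_\eta\zeta$ and neither factor vanishes. Since $N$ is connected, we may take $v_t>0$. Near $\{t=t_0\}$, therefore, $v-v_0$ has the sign of $t-t_0$.

It follows that $\{t=t_0\}$ is both open and closed in the connected set $\{v=v_0\}$, so the two sets are equal. This proves the last claim. The sign claim follows because $\{t>t_0\}$ and $\{t<t_0\}$ are each connected or empty. $\blacksquare$

In this situation (2) gives
$$p(t_0)\,q(\eta)=\tilde p(v_0)\,v_t\;\tilde q(\zeta)\,|\det D_\eta\zeta|\quad\text{on }\{t=t_0\}.\tag{4}$$
The next lemma shows that an anchor fixes the normal derivative on this level set. Its proof does not use orthogonality.

*Lemma 2:* Suppose that $t$ and $v$ split off, that $t$ is anchored at $t_0$, and that $v=v_0$ on $\{t=t_0\}$. Then $v_t$ is constant on $\{t=t_0\}$.

*Proof:* Choose the sign of $v$ as in Lemma 1. Suppose first that $t_0$ is an atom. Conditionally on $t=t_0$ and $\eta\in N^\circ$, the vector $\eta$ has density $q$. This event is the same as $v=v_0$ and $\zeta\in\tilde N^\circ$, given which $\zeta$ has density $\tilde q$. Hence $q=\tilde q(\zeta)|\det D_\eta\zeta|$, and (4) gives $v_t=p(t_0)/\tilde p(v_0)$.

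Now suppose that $\ell=\log p$ is not smooth on any neighbourhood of $t_0$, and put $\tilde\ell=\log\tilde p$. If $v_t$ is not constant, choose $\eta_1,\eta_2\in N^\circ$ with $v_t(t_0,\eta_1)<v_t(t_0,\eta_2)$. Take logarithms in (2) and average against a smooth probability density $\psi_1$ concentrated near $\eta_1$. Applying (3) to the term $\log\tilde q(\zeta)$, we get
$$\ell(t)=\int\tilde\ell(v(t,\eta))\,\psi_1(\eta)\,d\eta+\text{a smooth function}$$
near $t_0$. Write $t=\tau(v,\zeta)$. The same argument for $h^{-1}$, with $\psi_2$ concentrated near $\zeta(t_0,\eta_2)$, gives
$$\tilde\ell(v)=\int\ell(\tau(v,\zeta))\,\psi_2(\zeta)\,d\zeta+\text{a smooth function}$$
near $v_0$. Substituting the second equation into the first,
$$\ell(t)=E\,\ell(\varphi(t))+\beta(t),\tag{5}$$
where $\beta$ is smooth and $\varphi(t)=\tau(v(t,\eta),\zeta)$ is a random map, with $\eta$ and $\zeta$ drawn independently from $\psi_1$ and $\psi_2$.

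Every such map fixes $t_0$, so $\beta(t_0)=0$. Its derivative at $t_0$ is close to $v_t(t_0,\eta_1)/v_t(t_0,\eta_2)<1$. Thus there is a compact interval $J$, a neighbourhood of $t_0$ in $I$, on which $0<\varphi'\le\lambda<1$ and $\varphi(J)\subset J$. Each higher derivative of $\varphi$ is uniformly bounded on $J$.

Let $\varphi_j$ be the composition of $j$ independent copies of $\varphi$, with $\varphi_0$ the identity. Iterating (5) and using the continuity of $\ell$,
$$\ell(t)=\ell(t_0)+\sum_{j\ge0}E\,\beta(\varphi_j(t)).$$
For each $r\ge1$ we have $|\varphi_j^{(r)}|=O(\lambda^j)$ on $J$. This is clear for $r=1$. For larger $r$, the chain rule and induction on $r$ give $|\varphi_{j+1}^{(r)}|\le\lambda|\varphi_j^{(r)}|+O(\lambda^{2j})$, which implies the bound. The series therefore converges with all its derivatives. So $\ell$ is smooth on $J$, a contradiction. $\blacksquare$

Orthogonality now carries this information from one level set to the whole box.

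*Lemma 3:* Suppose that $t$ and $v$ split off and that (1) holds. If $v=v_0$ and $v_t$ is a positive constant on $\{t=t_0\}$, then $v$ is a function of $t$ alone.

*Proof:* It is enough to treat the region $t\ge t_0$, since we may change the signs of both $t$ and $v$. We may assume that $t_0$ is not the upper end of $I$. Put
$$\theta=\int_{t_0}^tp,\qquad u=\int_{v_0}^v\tilde p.$$
By Lemma 1 and (2), the interior part of the distribution on this region is
$$d\mu=q\,d\theta\,d\eta=\tilde q\,du\,d\zeta.\tag{6}$$
In particular $\theta$ and $u$ have the same supremum $\Theta$.

We use $(\theta,\eta)$ as coordinates, and write $a=u_\theta$ and $\xi=\nabla_\eta u$. Both are locally Lipschitz, and $\xi_\theta=\nabla_\eta a$ almost everywhere. Integrating (4) over $N$ gives $\tilde p(v_0)v_t=p(t_0)$. Therefore
$$u=0,\quad a=1,\quad\xi=0\qquad\text{at }\theta=0.\tag{7}$$
We shall prove that $u=\theta$.

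*The equation.* Let $X=\partial/\partial u$, taken at fixed $\zeta$. Since $v$ splits off, $X$ is normal to the level sets of $u$ in the metric induced by $f$. Also $Xu=1$, so $X=\nabla u/|\nabla u|^2$.

Since $t$ splits off, this metric is block diagonal in $(\theta,\eta)$. Define
$$\mathbf C=|\partial_\theta f|^2\,(D_\eta f^TD_\eta f)^{-1},\qquad b^2=\xi^T\mathbf C\xi,\qquad R=a^2+b^2.$$
The matrix $\mathbf C$ is positive definite and locally Lipschitz, and
$$X\phi=\frac{a\,\phi_\theta+\xi^T\mathbf C\nabla_\eta\phi}{R}.\tag{8}$$
Let $\phi$ be Lipschitz, zero at $\theta=0$, and compactly supported in $\{\theta<\Theta,\ u<\Theta\}$. Its support may meet the boundary of $N$. Integrating along $u$-lines and along $\theta$-lines in the two forms of (6), we get
$$\int(X\phi-\phi_\theta)\,d\mu=0.\tag{9}$$

*The energy.* Set
$$L=\tfrac12\log R-(a-1),\qquad\mathcal E=L-(a-1)L_a=\tfrac12\log R-\frac{a(a-1)}R.$$
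Here $L_a=a/R-1$ and $L_\xi=\mathbf C\xi/R$, so that $X\phi-\phi_\theta=L_a\phi_\theta+L_\xi^T\nabla_\eta\phi$. The chain rule gives
$$\partial_\theta L=L_aa_\theta+L_\xi^T\nabla_\eta a+\frac{\xi^T\mathbf C_\theta\xi}{2R}.$$
Hence, for $\phi=(a-1)\chi$ with $\chi$ Lipschitz, we have almost everywhere
$$X\phi-\phi_\theta=\partial_\theta(\chi L)-\chi_\theta\mathcal E-\chi\frac{\xi^T\mathbf C_\theta\xi}{2R}+\frac{(a-1)\,\xi^T\mathbf C\nabla_\eta\chi}{R}.\tag{10}$$

Let $\Delta=(a-1)^2+b^2$. Taylor expansion about $(a,b)=(1,0)$ gives $L=O(\Delta)$ and $\mathcal E=\Delta/2+O(\Delta^{3/2})$. So there is an absolute constant $d_0>0$ such that
$$R\ge\tfrac12\quad\text{and}\quad\mathcal E\ge\Delta/4\qquad\text{whenever }\Delta\le d_0.\tag{11}$$

*Propagation.* Fix $\Theta'\in(0,\Theta)$ and put $r(\eta)=\frac12\log(1+|\eta|^2)$. By (1), $\nabla r^T\mathbf C\nabla r$ is bounded on $\{\theta\le\Theta'\}$. Take any $\kappa>0$ small enough that $\kappa^2\nabla r^T\mathbf C\nabla r\le1/16$ there. The sets
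$$\Omega_\sigma=\{\theta\ge0,\ \theta+\kappa r(\eta)\le\sigma\},\qquad0\le\sigma\le\Theta',$$
are compact.

Let $\sigma^*$ be the supremum of those $\sigma$ for which $\Delta=0$ on $\Omega_\sigma$. By (7), $\sigma=0$ qualifies. Every point of $\Omega_{\sigma^*}$ with $\theta>0$ is a limit of points with the same $\eta$ and smaller $\theta$. Hence $\Delta=0$ on $\Omega_{\sigma^*}$, and consequently $u=\theta$ there.

Suppose that $\sigma^*<\Theta'$. By compactness there is $\sigma\in(\sigma^*,\Theta']$ such that $\Delta\le d_0$ and $u<\Theta$ on $\Omega_\sigma$. On this set (11) gives, for some constant $\Lambda_0$,
$$\frac{|\xi^T\mathbf C_\theta\xi|}{2R}\le\Lambda_0\mathcal E,\qquad\frac{|(a-1)\,\xi^T\mathbf C\,\kappa\nabla r|}{R}\le\frac{|a-1|\,b}{2}\le\mathcal E.$$
Choose $\Lambda>\Lambda_0$ and
$$\chi=(\sigma-\theta-\kappa r)_+\exp(-\Lambda\theta).$$
Then $-\chi_\theta=\Lambda\chi+\omega$ and $\nabla_\eta\chi=-\omega\kappa\nabla r$, where $\omega=\exp(-\Lambda\theta)\mathbf 1\{\theta+\kappa r<\sigma\}$.

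By (7), both $\phi=(a-1)\chi$ and $L$ vanish at $\theta=0$. We may therefore integrate (10) and use (9) to obtain
$$\int(\Lambda\chi+\omega)\,\mathcal E\,d\mu\le\int(\Lambda_0\chi+\omega)\,\mathcal E\,d\mu.$$
Thus $\chi\mathcal E=0$ almost everywhere. By continuity $\Delta=0$ wherever $\theta+\kappa r<\sigma$, which contradicts the definition of $\sigma^*$.

Hence $u=\theta$ on $\Omega_{\Theta'}$. Letting $\kappa\to0$ and then $\Theta'\to\Theta$ proves the lemma. $\blacksquare$

We can now identify a single source, and then all of them.

*Theorem 1:* Let $f$ satisfy (1), and suppose that the source $t$ and the output $v$ split off. If $t$ is anchored at $t_0$ and $v$ is constant on $\{t=t_0\}$, then $v$ is a strictly monotone function of $t$ alone, and $\zeta$ is a function of $\eta$ alone. In particular, this holds if $t$ is sparse and $v$ is zero whenever $t$ is zero.

*Proof:* By Lemmas 1–3, $v$ depends only on $t$. Its derivative cannot vanish, since $Dh$ is invertible. The level sets of $t$ and $v$ now coincide. Both $\partial_tf$ and $\partial_vg^{-1}$ are normal to these level sets within $f(B)$, so they are parallel, and therefore $\zeta_t=0$. $\blacksquare$

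*Theorem 2:* Let $s_1,\dots,s_n$ be independent admissible sources.

(a) Let $f$ be an orthogonal mixing map satisfying (1), and let $g$ be an orthogonal unmixing map with independent outputs. For each anchored source, one output is a strictly monotone function of that source alone, and no other output depends on it. If at most one source is smooth, then $g$ separates the sources.

(b) If the sources are bounded and at least two are smooth, then there are an orthogonal mixing map with $m=n$, and an orthogonal unmixing map with independent outputs, which does not separate them.

*Proof:* (a) Every source and every output splits off. Let $t=s_i$ be anchored at $t_0$. By Theorem 1, it suffices to find an output that is constant on $\{t=t_0\}$.

The sets
$$N_k=\{\eta\in N:\nabla_\eta y_k(t_0,\eta)=0\},\qquad k=1,\dots,n,$$
are closed. They are pairwise disjoint, since two rows of $Dh$ cannot be parallel. We claim that they cover $N^\circ$. Let $\eta_0\in N^\circ$.

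If $t_0$ is an end point of $I$, then $h(t_0,\eta_0)$ lies on the boundary of $\tilde B$. Some $y_k$ attains an extreme value there, so $\eta_0\in N_k$.

If $t_0$ is an interior point, then $p_i$ is not smooth near $t_0$. Independence of the outputs gives, as in (2),
$$\sum_j\log p_j(s_j)=\sum_k\log\tilde p_k(y_k)+\log|\det Dh|$$
with positive continuous $\tilde p_k$. If $\eta_0$ belonged to no $N_k$, we could average near $\eta_0$ and apply (3) to each term of the sum on the right. This would make $\log p_i$ smooth near $t_0$, a contradiction.

The claim follows, and since the $N_k$ are closed they cover $N$. By connectedness, one of them equals $N$, and the corresponding output is constant on $\{t=t_0\}$.

Different anchored sources are recovered by different outputs. If one source remains, then so does one output, and it depends on none of the other sources.

(b) Applying their distribution functions, which are smooth diffeomorphisms, we may take $s_1,s_2$ to be uniform on $[0,\pi]$. Fix $0<c<1$. Introduce coordinates $(\alpha,\beta)\in[0,\pi]^2$ and outputs $y_1,y_2$ by
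$$s_1=\alpha,\quad s_2=\beta+c\cos\alpha\sin\beta,\qquad y_1=\alpha+c\sin\alpha\cos\beta,\quad y_2=\beta.$$
Each pair defines a diffeomorphism of the square, with the same Jacobian determinant $k=1+c\cos\alpha\cos\beta$. So $(y_1,y_2)$ is also uniform on the square. Let
$$z_1=F(\alpha+\beta),\quad z_2=F(\alpha-\beta),\qquad F(x)=\int_0^x\sqrt{1+c\cos x'}\,dx'.$$
This is an embedding. With $w=c\sin\alpha\sin\beta$, its induced metric is $2k(d\alpha^2+d\beta^2)-4w\,d\alpha\,d\beta$, whose inverse is proportional to
$$\begin{bmatrix}k&w\\w&k\end{bmatrix}.$$
With respect to this matrix, $ds_1=(1,0)$ is orthogonal to $ds_2=(-w,k)$, and $dy_1=(k,-w)$ is orthogonal to $dy_2=(0,1)$. Both maps are therefore orthogonal.

In the open square $0<w<k$, so each of $y_1,y_2$ depends on both sources. Finally, put $y_j=z_j=s_j$ for $j>2$. $\blacksquare$

As in [1], the result can be expressed through a cost function.

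*Corollary 1:* Let the sources be independent and admissible, with at most one smooth, and let $f$ be orthogonal and satisfy (1). For an unmixing map $g$, put $\mathbf H=Dg^{-1}(\mathbf y)$ and
$$J(g)=\mathrm{MI}(\mathbf y)+E\Big[\sum_k\log|\mathbf He_k|-\tfrac12\log\det\mathbf H^T\mathbf H\Big],$$
where $\mathrm{MI}$ is the mutual information. Then $J(g)=0$ if and only if $g$ separates the sources.

*Proof:* Both terms are non-negative. The first vanishes exactly when the outputs are independent. The second is the contrast of [3], [5]. By Hadamard's inequality and continuity, it vanishes exactly when $g$ is orthogonal. A separating map has both properties, and the converse is Theorem 2(a). $\blacksquare$

## IV. ROBUSTNESS

Neither orthogonality nor independence will hold exactly in practice. For a bounded sparse source, the same energy controls the resulting error.

Let $B=[0,1]\times N$ and $\tilde B=[0,1]\times\tilde N$ be compact. We normalize the source $t$ and the output $u$ so that each is zero with probability $p_0\in(0,1)$ and otherwise uniform on $[0,1]$. Let $\nu$ and $\tilde\nu$ be the distributions of $\eta$ and $\zeta$.

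*Theorem 3:* Suppose that $t$ is independent of $\eta$, that $u=0$ whenever $t=0$, and that the following hold.

1. The first two derivatives of $h$ and $h^{-1}$ are bounded by $M$. So are $\mathbf G=Df^TDf$, its inverse and its first derivatives. Also $\nu$ is at least $M^{-1}$ times Lebesgue measure on $N$.
2. The cosine of the angle between $\partial_tf$ and the span of the $\partial_{\eta_j}f$ is everywhere at most $\epsilon$. The same holds for $\partial_ug^{-1}$ and the $\partial_{\zeta_j}g^{-1}$.
3. The distribution of $(u,\zeta)$ is within total variation $\delta$ of the product of the distributions of $u$ and $\zeta$.

Then
$$E(u-t)^2\le K\big(\epsilon+\sqrt\delta\big),$$
where $K$ depends only on $M$, $p_0$ and $N$.

*Proof:* All implied constants depend only on $M$, $p_0$ and $N$. We may assume that $\epsilon$ and $\delta$ are small and positive.

By Lemma 1, $\{u=0\}=\{t=0\}$. A diffeomorphism of compact boxes maps facets to facets, and the opposite facet is the only one disjoint from a given facet. So $\{u=1\}=\{t=1\}$ also.

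Put $d\mu=dt\,d\nu$ and $d\tilde\mu=du\,d\tilde\nu$. Restricting hypothesis 3 to $\{u>0\}$ and to $\{u=0\}$ shows that, in total variation,
$$\|h_*\mu-\tilde\mu\|+\|\zeta(0,\cdot)_*\nu-\tilde\nu\|=O(\delta).\tag{12}$$
Define $a,\xi,\mathbf C,L,\mathcal E,\Delta$ as in Lemma 3, with $\theta=t$. The function $\sqrt\Delta$ has Lipschitz constant $O(1)$.

*Initial data.* Let $w(\eta)=1/a(0,\eta)-1$, and define $\psi$ by $\psi(\zeta(0,\eta))=w(\eta)$. Both functions have size and Lipschitz constant $O(1)$. For small $\rho>0$, we integrate $\psi(\zeta)\mathbf 1\{0<u\le\rho\}$ in two ways.

Against $\tilde\mu$, the result is $\rho\int w\,d\nu+O(\delta)$, by (12).

For fixed $\eta$, the set where $0<u\le\rho$ lies in $t=O(\rho)$, where $u=a(0,\eta)t+O(\rho^2)$. Its length is therefore $\rho/a(0,\eta)+O(\rho^2)$, and on it $\psi(\zeta)=w(\eta)+O(\rho)$. Against $\mu$, the result is thus $\rho\int w(1+w)\,d\nu+O(\rho^2)$.

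Comparing the two by (12) gives $\int w^2d\nu=O(\rho+\delta/\rho)$. Take $\rho=\sqrt\delta$. Since $\xi=0$ at $t=0$,
$$\int\Delta(0,\eta)\,d\nu=O(\sqrt\delta).\tag{13}$$
The Lipschitz bound and the lower bound on $\nu$ now imply $\Delta(0,\cdot)\le d_0/4$ when $\delta$ is small.

*Propagation.* Let $\sigma\le1$ be the largest number such that $\Delta\le d_0$ on $[0,\sigma]\times N$. By the Lipschitz bound, $\sigma$ exceeds a positive constant. Put
$$\chi=(\sigma-t)_+\exp(-\Lambda t),\qquad\phi=(a-1)\chi,$$
with $\Lambda=O(1)$ chosen to exceed the constant $\Lambda_0$ of Lemma 3. Then $\phi$ has Lipschitz constant $O(1)$ and vanishes on $\{t=1\}=\{u=1\}$.

Let $X=\partial/\partial u$ at fixed $\zeta$. Integrating along $u$-lines and $t$-lines and using (12), we get
$$\int(X\phi-\phi_t)\,d\mu=O(\delta).$$
By hypothesis 2, $X$ differs from $\nabla u/|\nabla u|^2$ by $O(\epsilon)$, and deleting the off-diagonal blocks of $\mathbf G$ changes the latter by $O(\epsilon)$. So (8), and hence (10), holds with an additive error $O(\epsilon)$.

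Now integrate (10). Its last term is zero. Its first term contributes $-\sigma\int L(0,\eta)\,d\nu$, which is $O(\sqrt\delta)$ by (13). The term containing $\mathbf C_t$ is absorbed by $\Lambda\chi\mathcal E$. Using (11), we are left with
$$\int_{t<\sigma}\Delta\,d\mu=O(\epsilon+\sqrt\delta).\tag{14}$$

If $\sigma<1$, then $\Delta=d_0$ at some point with $t=\sigma$. By the Lipschitz bound, $\Delta\ge d_0/4$ on a subset of $\{t<\sigma\}$ whose $\mu$-measure exceeds a positive constant. This contradicts (14) for small $\epsilon$ and $\delta$, so $\sigma=1$.

Finally, $u-t=\int_0^t(a-1)\,dt'$, which gives $E(u-t)^2\le\int\Delta\,d\mu$. $\blacksquare$

## V. DISCUSSION

The role of sparseness is easiest to see when $m=n$. Let $\rho$ be the observed density, and $\rho_0$ the surface density of those observations for which a given source is off. That source, rescaled to be uniform when on, satisfies in the weak sense
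$$\operatorname{div}\big(\rho\,\nabla u/|\nabla u|^2\big)=0.$$
This is a wave equation in which the source itself acts as time. On the "off" surface we have $u=0$, and $|\nabla u|$ is proportional to $\rho/\rho_0$. Well-groundedness provides only the first of these two initial conditions. The atom provides the second.

The class of mixing maps is large. By Nash's embedding theorem [7], any $n$ positive smooth functions on a compact box are the column lengths of an orthogonal mixing map, provided $m$ is large enough. The class also contains every pre-whitened linear mixture of unit-variance sources. Some restriction on the maps is necessary even for sparse sources, since a measure-preserving map supported inside the box leaves the off states untouched (compare [2], [4]).

Several ideas used here have earlier origins. Buchholz et al. [4] introduced partial differential equations for infinitesimal deformations of orthogonal maps, and Lemma 3 can be viewed as a nonlinear, global counterpart of their argument. Our proof of it follows the relative energy method of Dafermos [8]. The series in Lemma 2 is an averaged form of the classical series used to solve functional equations near an attracting fixed point.

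Singularities of the source distribution have also been used before. Barin-Pacela et al. [9] recover *quantized* sources from discontinuities under arbitrary smooth mixing. Xu et al. [10] use inactive latent variables with linear and piecewise linear mixing. Manring and Huang [11] use the kinks of Laplace-like densities to identify real-analytic mixtures. Our maps need not be analytic, but must be orthogonal, so neither their result nor ours contains the other. Simon et al. [12] also propose orthogonality as a route to identifiability. We do not use their results, and Theorem 2(b) shows that orthogonality, independence and a box support are not sufficient by themselves.

The effect of noise was raised in [1]. For bounded sources, independent additive Gaussian noise with zero mean and unknown covariance does not affect identifiability. The quadratic growth of the log moment generating function determines the covariance, and dividing characteristic functions then recovers the distribution of $\mathbf z$.

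There are several limitations. Orthogonality of a nonlinear mixture is an assumption, which pre-whitening cannot enforce. Unlike the linear theorem of [1], ours tests the outputs for independence rather than just non-negativity. We have not treated densities that jump, vanish or diverge, and the converse in Theorem 2(b) is restricted to bounded sources. We give no convergence or sample size guarantee for a learning algorithm.

## VI. CONCLUSIONS

We have studied the separation of independent admissible sources from smooth nonlinear mixtures with orthogonal Jacobian columns and at most linear growth of the condition number. Every source with an atom at zero, or with a non-smooth pdf, is recovered by any orthogonal unmixing map with independent outputs. For bounded sources, all such mixtures are identifiable exactly when at most one source is smooth. For a bounded sparse source, recovery is also stable under uniform smoothness bounds.

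The proof suggests a possible approach to learning: locate the observations for which a source is off, and continue the source inward from that surface.
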